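# Classifying Obstructions for Integral Neural Networks via Moments of Lattice Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The depth lower bound of Haase, Hertrich, and Loho for integral ReLU networks rests on a class of lattice polytopes, defined by the parity of volumes, that does not contain the standard simplex. We determine all maximal classes that could take its place. For the simplex of any given dimension there is exactly one for each prime $p$, defined by the vanishing of a single moment polynomial modulo $p$. We also characterize the piecewise linear activations for which one hidden layer with integer weights represents every integral homogeneous piecewise linear function. In particular, every lattice polytope of odd volume in dimension $2^k$ gives an activation from which one layer computes an odd multiple of the maximum. The proof combines subdivisions with the representation theory of general linear groups.

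## 1 Introduction

For approximation, it is known which continuous activations make shallow networks universal: those that are not polynomials (Leshno et al., 1993). For the exact representation of piecewise linear functions, the standard universal gate is the maximum (Wang & Sun, 2005). Two hidden ReLU layers with rational weights can simulate it (Brunck et al., 2026). With integer weights, however, $k$ hidden layers cannot compute $\max\{0,x_1,\dots,x_{2^k}\}$ (Haase et al., 2023).

The proof of the last result uses the class $\mathcal Q_k$ of lattice polytopes whose faces of dimension at least $2^k$ have even normalized volume. For $n=2^k$, this class misses the simplex $\Delta_n=\operatorname{conv}\{0,e_1,\dots,e_n\}$. It is also stable under operations that cost a network no depth. Let us call a nonempty class of lattice polytopes *closed* if

- it contains the nonempty faces of its members,
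- it contains their images under integral affine maps, and
- whenever it contains two of $P$, $Q$, and $P+Q$, it contains the third.

For example, the polytopes whose support functions are computed by integral ReLU networks of a given depth form a closed class.

**Question.** Is $\mathcal Q_k$ as large as a closed class without the simplex can be? Which other closed classes could replace it?

### 1.1 Our Results

Let $P\subset\mathbb R^d$ be a lattice polytope of dimension $n$. For $e\ge n$, its *moment* is

$$I_e(P)=\frac{e!}{(e-n)!}\int_P\langle z,x\rangle^{e-n}\,dz\ \in\ \mathbb Z[x_1,\dots,x_d],$$

where a fundamental cell of $\operatorname{Lin}(P)\cap\mathbb Z^d$ has measure one. For $n\geq 1$ and a prime $p$, let $q$ be the least power of $p$ with $q\ge n$. The *reduced moment* is

$$\mu_p(P)=I_q(P)\bmod (p,x_1^p,\dots,x_d^p).$$

Let $\mathcal Q(p,n)$ consist of the lattice polytopes all of whose $n$-dimensional faces $F$ satisfy $\mu_p(F)=0$. If $n$ is a power of $p$, then $\mu_p$ is the normalized volume modulo $p$.

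**Theorem 1.** *Let $n\ge1$.*

*(a) Each class $\mathcal Q(p,n)$ is closed. For a positive integer $c$, it contains $c\Delta_n$ if and only if $p\mid c$.*

*(b) A closed class not contained in $\mathcal Q(p,n)$ contains $c\Delta_n$ for some positive integer $c$ prime to $p$.*

*(c) Every closed class without $\Delta_n$ lies in some $\mathcal Q(p,n)$. These are exactly the maximal closed classes without $\Delta_n$.*

To state the result for networks, write $f_P(x)=\max_{z\in P}\langle z,x\rangle$. Let $M_n$ be the group generated by the functions $f_P$ of lattice polytopes $P\subset\mathbb R^n$. Its elements are the functions computed by integral ReLU networks without biases. We will see that $\mu_p$, taken to be zero on polytopes of dimension below $n$, extends additively to $M_n$.

For a set of activations $\mathcal F\subset\bigcup_dM_d$, let $\langle\mathcal F\rangle_n$ consist of the functions on $\mathbb R^n$ of the form

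$$x\mapsto\langle b,x\rangle+\sum_i a_i f_i(A_ix),\qquad f_i\in\mathcal F,\quad a_i,\,b,\,A_i\text{ integral}.$$

These are the integral networks with one hidden layer and a skip connection.

**Theorem 2.** *We have $\langle\mathcal F\rangle_n=M_n$ if and only if, for every prime $p$ and every $1\le m\le n$, there are $f\in\mathcal F$ and an integral matrix $A$ with $f\circ A\in M_m$ and $\mu_p(f\circ A)\ne0$.*

One may take $\mathcal F$ to be all functions computed by a deep architecture of unbounded width. Proving universality then requires only one nonzero residue for each prime and dimension.

For $p=2$ we obtain a converse to the parity argument.

**Corollary 3.** *Let $n=2^k$ and let $P$ be a lattice polytope.*

*(a) $P\notin\mathcal Q_k$ if and only if the closed class generated by $P$ contains an odd multiple of $\Delta_n$.*

*(b) If $P\subset\mathbb R^n$ is full-dimensional and has odd normalized volume, then $\langle f_P\rangle_n$ contains an odd multiple of $\max\{0,x_1,\dots,x_n\}$.*

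Our proofs give no bounds on width. They determine the prime divisors of the least multiplier $c$, but not their exponents.

### 1.2 Outline of the Argument

We work modulo lower-dimensional polytopes and divide out all integral images of one polytope with $\mu_p\neq0$. The goal is to show that nothing is left, both rationally and modulo $p$.

First, we use the given polytope to remove from any simplex the facets parallel to a prescribed line (Proposition 7). Second, we deduce that, modulo $p$, a simplex with a sufficiently divisible edge vanishes in the quotient (Proposition 8). The quotient is therefore finite. Third, we show that a nonzero finite quotient must detect the reduced moment (Proposition 11). This is impossible, because we have divided out a polytope with $\mu_p\ne0$.

### 1.3 Beyond Volumes

Volumes alone do not give all obstructions. The cuboctahedron $\Delta_3+(-\Delta_3)$ has unimodular triangular faces and normalized volume $20$. It therefore lies in none of the classes $\mathcal Q(p,p^a)$ with $p^a\le3$. Yet additivity shows that it lies in $\mathcal Q(2,3)$, so it does not generate $\Delta_3$.

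For a positive example, take the pyramid $\{0\le z_2,\dots,z_n\le z_1\le1\}$, whose support function has two hidden ReLU layers. For $p\ge n$, the coefficient of $x_1^{p-n}$ in $I_p$ is $(p-1)!/(p-n)!$, which is prime to $p$. Thus the two-layer theorem of Brunck et al. (2026) is one instance of Theorem 1(b).

### 1.4 Further Relations to Previous Work

Averkov et al. (2025) extended the parity argument to volumes modulo $p$ in dimension $p^k$. The obstructions in prime power dimension are therefore due to them and to Haase et al. (2023).

The closest constructive results concern particular polytopes. Brunck et al. (2026) generate the simplex rationally from pyramids over parallelepipeds. Cheng (2026) studies the integral multipliers for these pyramids in dimensions five and six. Grillo et al. (2025) give an integral maxout network for the maximum of seven numbers. We know of no earlier integral criterion for arbitrary polytopes, and of no earlier maximality result.

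Discarding lower-dimensional polytopes and passing to signed facets comes from translational scissors congruence (Jessen & Thorup, 1978), and is also used by Brunck et al. We rely on the irreducibility theorem of Putman & Snowden (2023). Our use of dilations in a group algebra is inspired by their proof. The differential equations in Lemma 12 are those of John (1938), here in positive characteristic.

## 2 Preliminaries

Fix a prime $p$, and let $K$ be $\mathbb Q$ or $\mathbb F_p$. A *generic* lattice point is one outside a suitable proper algebraic subset.

### 2.1 Polytopes Modulo Lower Dimension

For $n\ge1$, let $M_n'\subset M_n$ be generated by the $f_P$ with $\dim P<n$. Put $G_n=(M_n/M'_n)\otimes K$, and let $[P]$ be the class of $f_P$.

Support functions satisfy inclusion–exclusion (Schneider, 2014, Ch. 6). Hence $[P]$ is additive over subdivisions into lattice polytopes. It is also Minkowski additive and invariant under lattice translations. In particular, a product of two polytopes of positive dimension has class zero.

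For lattice points $v_i$, set

$$[v_0,\dots,v_n]=\operatorname{sign}\det(v_1-v_0,\dots,v_n-v_0)\cdot[\operatorname{conv}\{v_0,\dots,v_n\}].$$

These symbols are alternating and span $G_n$. The two triangulations of a configuration of $n+2$ points give

$$\sum_{a=0}^{n+1}(-1)^a[v_0,\dots,\widehat{v_a},\dots,v_{n+1}]=0.\tag{1}$$

An integral $n\times n$ matrix $\gamma$ acts on $G_n$ by $f\mapsto\operatorname{sign}(\det\gamma)\,f\circ\gamma^\top$. On a symbol, it is applied to every vertex.

An *$n$-chain* is an integer combination of oriented $n$-dimensional lattice simplices in $\mathbb R^n$. Each simplex is taken up to translation, and reversing its orientation changes its sign. A chain $C$ has a class $[C]\in G_n$.

For a rational linear hyperplane $H$, let $\partial_HC$ be the part of the boundary of $C$ parallel to $H$. After choosing a lattice basis of $H$, it is an $(n-1)$-chain.

### 2.2 Moments

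Let $h_s$ be the complete homogeneous symmetric polynomial of degree $s$. For a simplex $S$ with vertices $v_0,\dots,v_n$ and normalized volume $\operatorname{Vol}(S)$, a classical formula (see Baldoni et al., 2011) gives

$$I_e(S)=\operatorname{Vol}(S)\,h_{e-n}(\langle v_0,x\rangle,\dots,\langle v_n,x\rangle).\tag{2}$$

So moments have integer coefficients. If an integral matrix $A$ is injective on $P$, then $I_e(AP)(x)$ is an integer multiple of $I_e(P)(A^\top x)$.

If $\dim(F+F')=\dim F+\dim F'$, the binomial theorem gives

$$I_e(F+F')=\kappa\sum_{i=\dim F}^{e-\dim F'}\binom ei I_i(F)I_{e-i}(F'),\tag{3}$$

where $\kappa$ is a lattice index. Taking a point for $F'$ shows that $I_e(F)$ is translation invariant modulo $p$ when $\dim F\geq1$ and $e$ is a power of $p$. Hence $\mu_p$ extends linearly to chains, with signs given by orientation. Its vanishing does not depend on lattice coordinates.

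The next two lemmas are proved in the appendix.

**Lemma 4.** *For lattice polytopes $P,Q\subset\mathbb R^n$ we have $\mu_p(P+Q)=\mu_p(P)+\mu_p(Q)$, where $\mu_p$ is taken to be zero in dimensions below $n$. Moreover, $\mathcal Q(p,n)$ is closed.*

**Lemma 5.** *If $n\ge2$ and an $n$-chain $C$ has $\mu_p(C)\ne0$, then $\mu_p(\partial_HC)\neq0$ for some $H$. In particular, an $n$-polytope with nonzero reduced moment has a facet with nonzero reduced moment.*

### 2.3 Representations of General Linear Groups

We need two known results.

**The Steinberg module.** Let $\mathrm{St}_r$ be the $K$-vector space generated by symbols $\{y_1,\dots,y_r\}$ of nonzero vectors in $\mathbb Q^r$. The symbols are alternating, are unchanged by rescaling a vector, vanish on dependent tuples, and satisfy

$$\sum_{i=0}^r(-1)^i\{y_0,\dots,\widehat{y_i},\dots,y_r\}=0.\tag{4}$$

This space is the Steinberg module, and the symbols are its apartment classes (Lee & Szczarba, 1976). The coefficient of the standard flag is a linear functional $\varepsilon$ on it. Explicitly, $\varepsilon\{y_1,\dots,y_r\}=\operatorname{sign}\pi$ if $y_{\pi(1)},\dots,y_{\pi(r)}$ generate the standard flag, and it is zero if no ordering does.

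Putman & Snowden (2023) prove that the Steinberg module is irreducible under $\mathrm{GL}_r(\mathbb Q)$ over every coefficient field. Since this includes all extensions of $K$, its endomorphisms are scalars. Scalar matrices act trivially, so Jacobson's density theorem yields the following.

**Fact A.** *On any finite-dimensional subspace of $\mathrm{St}_r$, every linear map to $\mathrm{St}_r$ agrees with a $K$-linear combination of the actions of nonsingular integral matrices.*

**Simple modules in characteristic $p$.** The second result combines Green (2007, §§3.5, 6.5) with the restriction theorem of Steinberg (1963).

**Fact B.** *For each partition $\lambda$ there is a functor $L_\lambda$ on $\mathbb F_p$-vector spaces, given on matrices by homogeneous polynomials of degree $|\lambda|$, with these properties.*

1. *$L_\lambda(\mathbb F_p^m)$ is zero if $\lambda$ has more than $m$ parts. Otherwise it is the absolutely simple module of the algebraic group $\mathrm{GL}_m$ with highest weight $\lambda$.*
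2. *In the latter case, if $\lambda_i-\lambda_{i+1}<p$ for all $i<m$, it is also simple under $\mathrm{GL}_m(\mathbb F_p)$.*
3. *Every simple $\mathbb F_p\mathrm{GL}_m(\mathbb F_p)$-module arises as in 2, with $1\le\lambda_m\le p-1$.*

## 3 Moving and Stretching Simplices

All our results will follow from this statement.

**Theorem 6.** *Let $C$ be an $n$-chain with $\mu_p(C)\ne0$. Let $N\subset G_n$ be spanned by the classes $\gamma[C]$ for integral matrices $\gamma$. Then $N=G_n$.*

We use induction on $n$. For $n=1$, signed length identifies $G_1$ with $K$, and the length of $C$ is prime to $p$. Until the end of Section 4.2, let $n\ge2$ and assume the theorem in smaller dimensions.

Fix a nonzero rational vector $\ell$. For a full-dimensional simplex with vertices $v_i$, write $\ell=\sum c_iv_i$ with $\sum c_i=0$. The vertices with $c_i\neq0$ form its *support*. They span the smallest face parallel to $\ell$. Let $G_n^j$ be spanned by the simplices whose support has at least $j+1$ vertices. Thus $G_n^1=G_n$, and $G_n^n$ is spanned by the simplices with no facet parallel to $\ell$.

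This section proves two propositions.

**Proposition 7.** *For every $\ell$, we have $G_n=N+G_n^n$.*

**Proposition 8.** *Put $\theta(t)=[0,e_1,\dots,e_{n-1},te_n]$. There is a positive integer $D$ such that:*

- *if $K=\mathbb F_p$, then $\theta(D)\in N$;*
- *if $K=\mathbb Q$, then $\theta(Dt)\bmod N$ is a polynomial in $t\in\mathbb Z_{\geq 0}$.*

### 3.1 Wedges

For $m\ge2$ and $u\in\mathbb Z^{m-1}$, define

$$(W_uf)(x,t)=f(x+\max\{0,t\}\,u).$$

Up to a multiple of $\max\{0,t\}$, the function $W_uf_Q$ is the support function of the wedge

$$\{(z,y):z\in Q,\ 0\le y\le\langle u,z\rangle+b\},$$

where $b$ is a large integer. Hence $W_u$ induces a linear map $G_{m-1}\to G_m$, and $W_0=0$.

Cutting a wedge along a hyperplane shows that the shear $s_w(z,y)=(z,y+\langle w,z\rangle)$ satisfies

$$s_wW_ug=W_{u+w}g-W_wg.\tag{5}$$

Next, suppose that every nonvertical facet $F$ of a full-dimensional lattice polytope $P$ has integral slope $w_F$. Let $\pi$ forget the last coordinate. The region between a low horizontal floor and the upper facets of $P$ consists of $P$ and the wedges below its lower facets. Therefore

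$$[P]=\sum_F\pm W_{w_F}[\pi F],\qquad \sum_F\pm[\pi F]=0,\tag{6}$$

with plus signs for upper facets and minus signs for lower ones.

We identify $\ell\in\mathbb Q^{m-1}$ with $(\ell,0)\in\mathbb Q^m$, and likewise for lattice points.

**Lemma 9.** *Let $\sigma=(z_0,\dots,z_{m-1})$ be a simplex in $\mathbb Z^{m-1}$ whose support has at least $j+1$ vertices, including $z_a$. If $\langle u,\ell\rangle\ne0$, then*

$$W_u[\sigma]\equiv[\sigma,z_a+e_m]\pmod{G_m^{j+1}}.$$

*In particular, $W_uG_{m-1}^j\subset G_m^j$ for every $j$.*

*Proof.* For heights $y\in\mathbb Z^m$, consider the column between a low floor and the simplex with vertices $(z_i,y_i)$. Let $\operatorname{col}(y)$ be its class, signed by the orientation of $\sigma$. The floor does not matter, because prisms have class zero. If $y$ and $y'$ differ only in position $b$, then

$$\operatorname{col}(y')-\operatorname{col}(y)=[(z_0,y_0),\dots,(z_{m-1},y_{m-1}),(z_b,y_b')].$$

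Write $\ell=\sum c_iz_i$ with $\sum c_i=0$, and call $y$ *tilted* if $\sum c_iy_i\ne0$. Suppose that $y$ and $y'$ are tilted, and express $(\ell,0)$ in the vertices of the displayed simplex. For $i\ne b$, the vertex above $z_i$ has coefficient $c_i$. Both vertices above $z_b$ have nonzero coefficients, since otherwise $y$ or $y'$ would not be tilted. So this simplex lies in $G_m^{j+1}$.

Any two tilted vectors are connected by such steps, via a generic third vector. Both $(\langle u,z_i\rangle)_i$ and the unit vector in position $a$ are tilted. Their columns have the classes $W_u[\sigma]$ and $[\sigma,z_a+e_m]$. ∎

### 3.2 Removing Parallel Facets

Let $1\le j<n$, $r=n-j$, and $V=\mathbb Q^j\times0$. Suppose that $\ell\in V$. For $y=(y_1,\dots,y_r)$ in $\mathbb Z^n\setminus V$, let $\{y\}\in\mathrm{St}_r$ be the symbol of its image in $\mathbb Q^n/V$.

**Lemma 10.** *There is a linear map $\Phi:G_j^j\otimes\mathrm{St}_r\to G_n/G_n^{j+1}$ with*

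$$\Phi([\sigma]\otimes\{y\})=[\sigma,y]$$

*for every such $y$ and every lattice $j$-simplex $\sigma\subset V$ of full support.*

*Proof.* Fix $\sigma$. Consider $y_0,\dots,y_r\in\mathbb Z^n\setminus V$ spanning $\mathbb Q^n/V$. Up to scaling, there is a unique nontrivial relation $\sum t_iy_i\in V$, and at least two $t_i$ are nonzero. Call the tuple *good* if $\sum t_i\ne0$ and replacing any one vertex of $\sigma$ by

$$z=\frac{\sum t_iy_i}{\sum t_i}\in V$$

gives a $j$-simplex of full support. The latter condition holds for generic $z$: for each vertex it is a Zariski open condition, satisfied by that vertex itself.

Apply (1) to $(\sigma,y_0,\dots,y_r)$ for a good tuple. Each term omitting a vertex of $\sigma$ has at least $j+2$ vertices in its support. Hence

$$\sum_i(-1)^i[\sigma,y_0,\dots,\widehat{y_i},\dots,y_r]\equiv0\pmod{G_n^{j+1}}.\tag{7}$$

If $t_i\ne0$, a tuple becomes good when $y_i$ is replaced by a generic lattice point of $\mathbb Qy_i+V$.

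Now let $y_1,\dots,y_r$ be independent modulo $V$, and let $y_0$ be generic in $\mathbb Qy_1+V$. Then (7) says that $y_1$ can be replaced by $y_0$. The same $y_0$ works for any two choices of $y_1$ spanning this line modulo $V$. So $[\sigma,y]$ modulo $G_n^{j+1}$ depends only on the lines spanned by the $y_i$ modulo $V$. Consequently (7) holds for all spanning tuples, and it is trivial for the others. This verifies the relations of $\mathrm{St}_r$.

It remains to show that, for fixed $y$, the value depends linearly on the class $[\sigma]$. By the above we may take $y_i\in0\times\mathbb Z^r$. Nonsingular integral matrices fixing $V$ pointwise preserve $G_n^{j+1}$, so it suffices to treat $y_i=e_{j+i}$. Choose $u_i\in\mathbb Z^{j+i-1}$ with $\langle u_i,\ell\rangle\ne0$. For a vertex $z_0$ of $\sigma$, Lemma 9 gives

$$W_{u_r}\cdots W_{u_1}[\sigma]\equiv[\sigma,z_0+e_{j+1},\dots,z_0+e_n]\equiv[\sigma,y].$$

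The left side is linear in $[\sigma]$. ∎

*Proof of Proposition 7.* Apply Lemma 5 repeatedly, and replace $C$ by a unimodular image. We may then assume that the chains $C_n=C$ and $C_{m-1}=\partial_{\mathbb Q^{m-1}\times0}C_m$, for $2\le m\le n$, all have nonzero reduced moment.

It suffices to show, for every $\ell$ and $j<n$, that a simplex whose support has exactly $j+1$ vertices lies in $N+G_n^{j+1}$. The space $N$ is invariant under unimodular maps. So we may assume that the simplex is $(\sigma,y)$ as in Lemma 10. Let $\overline N$ be the image of $N$ in $G_n/G_n^{j+1}$.

Let $Z\subset V$ be the union of the spaces $\operatorname{Lin}(F)\cap V$ different from $V$, where $F$ runs through the faces of the simplices of $C$. Call a nonsingular integral $j\times j$ matrix $\alpha$ *admissible* if $\alpha^{-1}\ell\notin Z$. Write the terms of $C$ having a face with direction space $V$ as $a_i(\sigma_i,y^i)$, translated so that $\sigma_i\subset V$.

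Let $\alpha$ be admissible and let $\beta$ be a nonsingular integral $r\times r$ matrix. A face of a simplex of $C$ is parallel to $\alpha^{-1}\ell$ only if its direction space contains $V$. Thus the simplices $\alpha\sigma_i$ have full support, and $\alpha\oplus\beta$ maps all other terms of $C$ into $G_n^{j+1}$. It follows that

$$\Phi\Big(\sum_i a_i[\alpha\sigma_i]\otimes\beta\{y^i\}\Big)\in\overline N.$$

By Fact A, some combination of matrices $\beta$ maps each $\{y^i\}$ to $\varepsilon\{y^i\}\cdot\{y\}$. The description of $\varepsilon$ gives $\sum_i a_i\,\varepsilon\{y^i\}\,\sigma_i=\pm C_j$. Therefore

$$\Phi(\alpha[C_j]\otimes\{y\})\in\overline N\quad\text{for every admissible }\alpha.$$

By induction, $[\Delta_j]$ is a combination of classes $\alpha_t[C_j]$ with $\alpha_t$ nonsingular. Hence

$$\Phi(\alpha[\Delta_j]\otimes\{y\})\in\overline N\quad\text{whenever }\alpha^{-1}\ell\notin\textstyle\bigcup_t\alpha_tZ.\tag{8}$$

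Finally, (1) writes $[\sigma]$ as a signed sum of pyramids over its facets, with a generic apex $z\in\mathbb Z^j$. A facet $(w_0,\dots,w_{j-1})$ is not parallel to $\ell$, so we can use coordinates

$$z-w_0=s\ell-\sum_{i=1}^{j-1}s_i(w_i-w_0).$$

The edge matrix $\alpha=(w_1-w_0,\dots,w_{j-1}-w_0,z-w_0)$ satisfies $\alpha^{-1}\ell=(s_1,\dots,s_{j-1},1)/s$. For generic $z$, this avoids any given finite union of proper subspaces. Thus (8) applies to every pyramid, and $\Phi([\sigma]\otimes\{y\})\in\overline N$. ∎

### 3.3 Stretching an Edge

*Proof of Proposition 8.* Let $U=\mathbb Z^{n-1}$. Write $\tau^w$ for the basis elements of the group algebra $K[U]$, and let $\mathfrak m$ be its augmentation ideal. The rule $\tau^w\otimes g\mapsto W_wg$ defines a map $\mathfrak m\otimes G_{n-1}\to G_n$. By (5), multiplication by $\tau^w$ corresponds to a shear. So the preimage $\widetilde N$ of $N$ is a $K[U]$-submodule.

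Put $g=[\Delta_{n-1}]$ and consider the ideal

$$\mathfrak a=\{\rho\in\mathfrak m:\rho\otimes g\in\widetilde N\}.$$

Fix a nonzero $\ell\in\mathbb Q^{n-1}$ and some $w_0\in U$ with $\langle w_0,\ell\rangle\ne0$. By Proposition 7, $W_{w_0}g$ is congruent modulo $N$ to a combination of simplices with no facet parallel to $(\ell,0)$. Stretch the last coordinate so that all their nonvertical facets have integral slopes. This replaces $w_0$ by a multiple.

Stretch by a further integer factor $t\ge0$ and expand using (6). We obtain

$$X_t:=\sum_{w\in\Omega}\tau^{tw}\otimes g_w-1\otimes g\ \in\ \widetilde N.$$

Here the finite set $\Omega\subset U$ and the classes $g_w$ do not depend on $t$. Moreover, $\sum g_w=g$, and $\langle w,\ell\rangle\neq0$ for all $w\in\Omega$.

Expand $\prod_{w\in\Omega}(T-\tau^w)=\sum_tb_tT^t$. In $\sum_tb_tX_t$, all terms involving the $g_w$ cancel. Therefore

$$\prod_{w\in\Omega}(1-\tau^w)\in\mathfrak a.$$

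Let $\mathfrak p\supset\mathfrak a$ be a prime ideal. We have shown that the subgroup $\{w:\tau^w-1\in\mathfrak p\}$ lies in no rational hyperplane $\ell^\perp$. So it has finite index in $U$. Since $K[U]$ is Noetherian, $\mathfrak a$ has finitely many minimal primes. For $u=(-1,\dots,-1)$, there are consequently positive integers $D_0$ and $s$ with

$$(\tau^{D_0u}-1)^s\in\mathfrak a.$$

Now $\theta(t)=W_{tu}g$ is the image of $(\tau^{tu}-1)\otimes g$. In characteristic $p$, take $D=p^eD_0$ with $p^e\ge s$. In characteristic zero, take $D=D_0$ and use $\tau^{tDu}-1=\sum_{i\ge1}\binom ti(\tau^{Du}-1)^i$. ∎

## 4 Using Moments to Generate the Simplex

### 4.1 The Only Simple Quotient

Let $T_s$ be the degree $s$ part of $\mathbb F_p[x_1,\dots,x_n]/(x_1^p,\dots,x_n^p)$. For $s\le n(p-1)$, it is an absolutely simple module of the algebraic group $\mathrm{GL}_n$. Indeed, its weight spaces are spanned by single monomials, and the operators $x_i\partial/\partial x_j$ connect them. Its highest weight has the form $(p-1,\dots,p-1,t,0,\dots,0)$.

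**Proposition 11.** *Let $K=\mathbb F_p$ and $n\geq2$. Let $S$ be a simple $\mathbb F_p\mathrm{GL}_n(\mathbb F_p)$-module, on which we let singular matrices act as zero. Suppose that $\varphi:G_n\to S$ is a nonzero linear map commuting with all integral matrices. Then, for every $n$-chain $C'$, we have $\varphi[C']=0$ if and only if $\mu_p(C')=0$.*

*Proof.* **Step 1: extension to polynomials.** By Fact B, $S=L_\lambda(\mathbb F_p^n)$ with $\lambda_i-\lambda_{i+1}<p$ and $1\le\lambda_n<p$. Since $L_\lambda(\mathbb F_p^{n-1})=0$, the functor also sends singular $n\times n$ matrices to zero. Put $\xi=\varphi[\Delta_n]\ne0$. On symbols, $\varphi$ is given by the polynomial map

$$\varphi(v_0,\dots,v_n)=L_\lambda(v_1-v_0,\dots,v_n-v_0)\,\xi.$$

We now evaluate this map over $\overline{\mathbb F}_p$. It remains alternating, by equivariance.

It also still satisfies (1). To see this, let $B_a$ be the edge matrix of the $a$-th facet of $(0,e_1,\dots,e_{n+1})$, and put

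$$\eta=\sum_a(-1)^aL_\lambda(B_a)\xi\in L_\lambda(\mathbb F_p^{n+1}).$$

Relation (1) over $\mathbb F_p$ says that $L_\lambda(\gamma)\eta=0$ for all $\gamma\in\mathbb F_p^{n\times(n+1)}$. The vectors with this property form a proper $\mathrm{GL}_{n+1}(\mathbb F_p)$-submodule, which is zero by Fact B. So $\eta=0$, which gives (1) over every extension field.

The polynomial map vanishes on degenerate tuples. Hence

$$\varphi(v)=\det(v_1-v_0,\dots,v_n-v_0)\,\omega(v),$$

where $\omega$ is a symmetric polynomial map. It is equivariant with values in $S\otimes\det^{-1}$, whose highest weight is $\nu=\lambda-(1,\dots,1)$.

**Step 2: differential equations.** Let $v_{b\leftarrow a}$ denote $v$ with $v_b$ replaced by $v_a$. Let $\partial_a^w$ be the derivative in slot $a$ in direction $w$.

If $y=\sum t_bv_b$ with $\sum t_b=1$, then dividing (1) by the determinant gives

$$\omega(v)=\sum_bt_b\,\omega(v\text{ with }v_b\text{ replaced by }y).$$

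Take $y=v_a+t(v_i-v_k)$ and differentiate at $t=0$:

$$\partial_a^{v_i-v_k}\omega(v)=\omega(v_{k\leftarrow a})-\omega(v_{i\leftarrow a}).\tag{9}$$

Differentiating once more yields the next lemma. The calculation is in the appendix.

**Lemma 12.** *For all $1\le a,b\le n$ and all vectors $w,w'$, we have $\partial_a^w\partial_b^{w'}\omega=\partial_a^{w'}\partial_b^w\omega$.*

**Step 3: the module.** Set $v_0=0$. Let $X$ have columns $v_1,\dots,v_n$, write $\partial_{ia}=\partial/\partial X_{ia}$, and put $E_{ij}=\sum_aX_{ia}\partial_{ja}$. For $i<j$, direct expansion gives Capelli's identity

$$(E_{ii}+1)E_{jj}-E_{ji}E_{ij}=\sum_{a,b}X_{ia}X_{jb}(\partial_{ia}\partial_{jb}-\partial_{ja}\partial_{ib}).$$

By Lemma 12, the right side annihilates $\omega$.

Let $\omega_\nu$ be the component of $\omega$ in the highest weight space. It is nonzero because $\xi$ generates $S$. It is homogeneous of degree $\nu_i$ in row $i$. It is also invariant under left multiplication by lower unitriangular matrices, so $E_{ij}\omega_\nu=0$. We conclude that

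$$(\nu_i+1)\nu_j\equiv0\pmod p\qquad(i<j).$$

If $\nu_j$ is the last nonzero entry, then $\nu_j<p$, so all earlier entries are congruent to $-1$. Consecutive entries differ by less than $p$, so the earlier entries all equal $p-1$.

Thus $S\otimes\det^{-1}\cong T_s$ for $s=|\nu|$. Moreover, $s<n(p-1)$ because $\nu_n\le p-2$. We can now regard $\xi$ as a polynomial in $T_s$, with

$$\omega(0,v_1,\dots,v_n)=\xi(\langle v_1,x\rangle,\dots,\langle v_n,x\rangle).$$

**Step 4: the vector.** At $v=(0,e_1,\dots,e_n)$, equation (9) gives

$$(x_a-x_b)\frac{\partial\xi}{\partial x_a}=\xi|_{x_b=x_a}-\xi\qquad(a\ne b).$$

Fix the exponents of all other variables, and let $\xi_{i,j}$ be the coefficient of $x_a^ix_b^j$. For $0\le i\le p-2$ and $1\le j\le p-1$, we obtain $(i+1)(\xi_{i,j}-\xi_{i+1,j-1})=0$. So all coefficients of $\xi$ are equal. After scaling, $\xi=h_s$.

Put $d=s+n$, so that $n\le d<np$. By (2), $\varphi$ agrees with $I_d$ modulo $(p,x_1^p,\dots,x_n^p)$ on simplices with a vertex at the origin.

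**Step 5: the degree.** For $0<i<n$, the product $\Delta_i\times\Delta_{n-i}$ has class zero and can be triangulated from the origin. By (3), we have in $T_s$

$$\sum_e\binom de h_{e-i}(x_1,\dots,x_i)\,h_{d-e-(n-i)}(x_{i+1},\dots,x_n)=0.$$

Hence $p\mid\binom de$ whenever

$$\lceil e/p\rceil\le i\le e\quad\text{and}\quad\lceil(d-e)/p\rceil\le n-i\le d-e.$$

Suppose that $d$ is not a power of $p$, and let $e$ be the largest power of $p$ below $d$. By Lucas' theorem, $p\nmid\binom de$. The two upper bounds above add up to $d\ge n$. The two lower bounds add up to $\lceil d/p\rceil\le n$ if $e>1$, and to $2\le n$ if $e=1$. So a suitable $i$ exists, which is a contradiction.

Therefore $d$ is the power of $p$ with $n\le d<np$, that is, $d=q$. By translation invariance, $\varphi$ equals $\mu_p$ on all chains. ∎

### 4.2 Completing the Induction

*Proof of Theorem 6.* Let $E=G_n/N$, and let $\Theta(\gamma)\in E$ be the class of $\gamma[\Delta_n]$. These classes span $E$. They vanish for singular $\gamma$ and satisfy $\Theta(t\gamma)=t\Theta(\gamma)$ for positive integers $t$.

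By (1), moving a vertex $v$ of a symbol to $v+tw$ changes the symbol by a signed sum of symbols containing both points. Each of those is the image of $\theta(t)$ under an integral matrix independent of $t$.

*Let $K=\mathbb Q$.* By Proposition 8, $\Theta(D\gamma)$ is a polynomial of bounded degree in each entry of the nonnegative integral matrix $\gamma$. It is therefore a polynomial in $\gamma$, and homogeneity makes it linear. Matrices with one nonzero entry are singular, so this polynomial is zero. Thus $[\Delta_n]\in N$ and $E=0$.

*Let $K=\mathbb F_p$.* By Proposition 8, $\Theta(\gamma)$ depends only on $\gamma$ modulo $D$. Write $D=p^et$ with $p\nmid t$, where we may assume $e\ge1$. Since $\Theta(\gamma)=t^{-1}\Theta(t\gamma)$, it depends only on $\gamma$ modulo $p^e$. So $E$ is finite, and matrices act on it through their residues modulo $p^e$.

Suppose that $E\ne0$. If $p^{ne}\mid\det\gamma$, the Smith normal form shows that $\gamma$ is congruent modulo $p^e$ to a singular matrix. It therefore acts as zero.

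Let $E'$ be the sum of the spaces $\gamma E$ with $p\mid\det\gamma$. If $E'=E$, then iterating $ne$ times would give $E=0$. Hence $E/E'$ is a nonzero $\mathrm{GL}_n(\mathbb Z/p^e)$-module, and it has a simple quotient $S$. The kernel of reduction to $\mathrm{GL}_n(\mathbb F_p)$ is a normal $p$-subgroup, so it acts trivially on $S$.

Proposition 11 now applies to $G_n\to S$. This map kills $[C]$, contradicting $\mu_p(C)\ne0$. ∎

### 4.3 Back to Integer Coefficients

**Proposition 13.** *Fix $p$. Suppose that for every $1\le m\le n$, some function in $\langle\mathcal F\rangle_m$ has nonzero reduced moment. Then $cM_n\subset\langle\mathcal F\rangle_n$ for some positive integer $c$ prime to $p$.*

*Proof.* Write the given function in dimension $m$ as $f_P-f_Q$. Triangulating gives a chain with the same class and the same reduced moment.

Consider the group $B=M_m/(M_m'+\langle\mathcal F\rangle_m)$. It is generated by the integral images of $\Delta_m$. Theorem 6 over $\mathbb Q$ shows that $\Delta_m$ has finite order in $B$, so $B$ has finite exponent. Theorem 6 over $\mathbb F_p$ gives $B=pB$. Hence $B$ is killed by a positive integer $c_m$ prime to $p$.

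The group $M_m'$ is generated by linear functions and by integral linear substitutions into functions of $M_{m-1}$. Induction on $m$ shows that $c=c_1\cdots c_n$ works. ∎

*Proof of Theorem 1.* Part (a) follows from Lemma 4 and $\mu_p(c\Delta_n)=c\,h_{q-n}$. The polynomial $h_{q-n}$ is nonzero in $T_{q-n}$ because $q<np$.

For (b), the class contains an $n$-polytope with nonzero reduced moment. By Lemma 5, it contains such an $m$-polytope in $\mathbb R^m$ for every $1\le m\le n$. Apply Proposition 13 to their support functions. Moving negative terms to the other side gives $c\Delta_n+P=Q$ with $P$ and $Q$ in the class. So $c\Delta_n$ belongs to it.

For (c), the integers $c\ge0$ with $c\Delta_n$ in a given closed class are the nonnegative elements of an ideal. If the class lies in no $\mathcal Q(p,n)$, then by (b) this ideal lies in no $p\mathbb Z$, and so it contains $1$. Finally, the classes $\mathcal Q(p,n)$ are pairwise incomparable, since $p\Delta_n$ belongs to exactly one of them. ∎

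*Proof of Theorem 2.* Suppose that $\langle\mathcal F\rangle_n=M_n$. Setting variables to zero gives $f_{\Delta_m}\in\langle\mathcal F\rangle_m$. By additivity, some term of this representation has nonzero reduced moment.

Conversely, Proposition 13 shows that the ideal $\{c:cM_n\subset\langle\mathcal F\rangle_n\}$ lies in no $p\mathbb Z$. ∎

*Proof of Corollary 3.* A lattice polytope can be subdivided into pyramids over facets. The normalized volume of each pyramid is a multiple of that of its base. So evenness passes from the $2^k$-dimensional faces to all larger faces, and $\mathcal Q_k=\mathcal Q(2,2^k)$. Theorem 1 now gives (a).

For (b), by Proposition 13 it suffices to prove the following. If $m\ge2$ and an $m$-polytope $P\subset\mathbb R^m$ has $\mu_2(P)\ne0$, then so does some integral linear image in $\mathbb R^{m-1}$.

By Lemma 5, we can choose coordinates in which the top and bottom faces satisfy $\mu_2(F_+)\ne\mu_2(F_-)$. Here both are regarded as polytopes in $\mathbb R^{m-1}$, with value zero if they are not facets. Choose $w\in2\mathbb Z^{m-1}$ such that each other facet normal has the same nonzero sign on $(w,1)$ and on $(w,-1)$. Put $\pi_\pm(z,y)=z\mp yw$.

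The polytope $\pi_\pm P$ is subdivided by the images of the facets whose outer normals are positive on $(w,\pm1)$. These two lists of facets differ only in $F_+$ and $F_-$. By (2), the reduced moment of the image of a facet depends only on the projection modulo $2$. Hence $\mu_2(\pi_+P)\ne\mu_2(\pi_-P)$, and one of them is nonzero. ∎

## A Additional Proofs

*Proof of Lemma 4.* Assume that $P+Q$ is full-dimensional, since otherwise all three terms vanish. By Haase et al. (2023, Proposition 9), it has a subdivision with cells $F+F'$, where $F$ and $F'$ are faces of $P$ and $Q$ with $\dim F+\dim F'=n$. In their construction, each full-dimensional summand appears, translated, as exactly one cell. In all other cells, both faces have positive dimension. For these, every binomial coefficient in (3) with $e=q$ is divisible by $p$. This proves additivity.

The class $\mathcal Q(p,n)$ clearly contains the faces of its members. An $n$-face of an affine image of $P$ is the image of a face $F$ of $P$. Minimizing a generic linear functional over each fiber subdivides this image into injective images of $n$-faces of $F$. If those faces have zero reduced moment, then so do their images, because linear substitutions preserve the ideal generated by $p$ and the $p$-th powers of the variables.

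Every $n$-face of $P+Q$ is a sum of faces of $P$ and $Q$. So additivity gives closure under sums.

Finally, let $Q$ and $P+Q$ be in the class, and let $F$ be an $n$-face of $P$. A generic vector in the normal cone of $F$ selects a face $F'$ of $Q$ with $\operatorname{Lin}(F')\subset\operatorname{Lin}(F)$. Then $F+F'$ is an $n$-face of $P+Q$. Additivity in $\operatorname{Lin}(F)$ gives $\mu_p(F)=0$. ∎

*Proof of Lemma 5.* For an $n$-simplex $S$ with primitive outer facet normals $u_F$, the divergence theorem gives the vector identity $x\,I_q(S)=\sum_Fu_FI_q(F)$. Summing over $C$, we get

$$x\,I_q(C)\equiv\sum_Hu_HI_q(\partial_HC)\pmod p,$$

where $u_H$ is the primitive normal matching the chosen orientation of $H$.

The degree $q-n$ of $\mu_p(C)$ is less than $n(p-1)$. Hence some $x_i\mu_p(C)$ is nonzero. Therefore some $I_q(\partial_HC)$ is nonzero modulo $(p,x_1^p,\dots,x_n^p)$, and the same holds in lattice coordinates of $H$. If $q$ is also the least power of $p$ that is at least $n-1$, we are done.

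Otherwise $q=p(n-1)$. Consider an oriented simplex $(0,v_1,\dots,v_{n-1})$ in $H$ with determinant $\delta$. By (2), its moment $I_q$ reduces to

$$\delta\prod_i\langle v_i,x\rangle^{p-1}=\delta^p\prod_ix_i^{p-1}=\delta\prod_ix_i^{p-1}.$$

Here we used that matrices act on the one-dimensional top degree of the truncated polynomial ring by $\det^{p-1}$. So the signed volume of $\partial_HC$ is nonzero modulo $p$. In this dimension, that volume is $\mu_p(\partial_HC)$.

For a polytope, apply the result to a triangulation. The interior walls cancel. ∎

*Proof of Lemma 12.* The case $a=b$ is trivial. For distinct $a,b,k$, take $i=b$ in (9), differentiate with respect to $v_k$ in direction $w$, and then set $v_k=v_b$. By the symmetry of $\omega$, this gives

$$(\partial_b^w\omega)(v_{k\leftarrow a})=(\partial_a^w\omega)(v_{k\leftarrow b}).\tag{10}$$

Now let $i\in\{1,\dots,n\}\setminus\{b\}$. In the second derivatives below, the directions are held constant. Differentiating (9), with $k=0$, with respect to $v_b$ gives

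$$\partial_a^{v_i-v_0}\partial_b^w\omega=(\partial_b^w\omega)(v_{0\leftarrow a})-(\partial_b^w\omega)(v_{i\leftarrow a}).$$

Using (9) for slot $b$ and differentiating with respect to $v_a$ gives

$$\partial_a^w\partial_b^{v_i-v_0}\omega=(\partial_a^w\omega)(v_{0\leftarrow b})-\begin{cases}(\partial_a^w\omega)(v_{i\leftarrow b})&\text{if }i\ne a,\\[2pt] (\partial_b^w\omega)(v)&\text{if }i=a.\end{cases}$$

The two right sides agree by (10).

Thus, for affinely independent $v_0,\dots,v_n$, the alternating bilinear map

$$(w',w)\mapsto\partial_a^{w'}\partial_b^w\omega-\partial_a^w\partial_b^{w'}\omega$$

vanishes whenever $w'$ lies in the hyperplane spanned by the vectors $v_i-v_0$ with $i\ne b$. An alternating map with this property is zero. Since affinely independent tuples are Zariski dense, the identity holds everywhere. ∎
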